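# Jacobian Bounds with an Optimal Exponent for Inverse Eigenvalue Problems with Multiple Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

For inverse symmetric eigenvalue problems with multiple eigenvalues, Aishima proved quadratic convergence of an iteration near any eigenvector matrix of a solution whose Jacobian matrix is nonsingular. The guaranteed radius depends on the choice of the eigenvectors. In this paper, we ask how well conditioned this choice can make the Jacobian. Suppose that $m$ of the distinct eigenvalues are multiple, with multiplicities at most $p$. Let $1/\kappa>0$ be the relative distance from the linearized problem to those for which every choice is singular. We express $\kappa$ by singular values, and prove that the best choice gives a normalized inverse Jacobian of norm between $\kappa$ and $\kappa(150m^2p^{3/2}\kappa)^m$. For every $m$, there are multiplicities for which the exponent $m+1$ cannot be lowered. Random eigenvectors satisfy a bound with the same exponent with high probability. If there are at least two distinct eigenvalues, this gives a convergence radius for a randomly rotated initial matrix that does not depend on the choice of eigenvectors.

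## 1 Introduction

Consider the family $A(c)=A_0+c_1A_1+\cdots+c_nA_n$ of real symmetric $n\times n$ matrices, and a real diagonal matrix $\Lambda^*=\mathrm{diag}(\lambda_1^*,\dots,\lambda_n^*)$. The inverse eigenvalue problem asks for $c^*\in\mathbb R^n$ such that $A(c^*)$ is similar to $\Lambda^*$. We fix a solution $c^*$ and put

$$\mathcal X=\{X\in\mathbb R^{n\times n}\mid X^{\mathrm T}X=I,\ X^{\mathrm T}A(c^*)X=\Lambda^*\}.$$

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\sigma_j$ for the $j$th largest singular value.

Newton's method, the Cayley transform method, and their variants [6, 13, 14] solve linear systems with the Jacobian matrix

$$[J(X)]_{ij}=x_i^{\mathrm T}A_jx_i,\qquad X=[x_1,\dots,x_n],$$

where $X$ is close to $\mathcal X$. For distinct eigenvalues, $J$ is constant on $\mathcal X$. For multiple eigenvalues, $\mathcal X$ is a continuum, and in general $J$ is singular somewhere on it [6, §3.1]. Convergence proofs therefore assume that the inverse Jacobians stay bounded along the iteration, or that a whole family of limiting Jacobians is nonsingular [13, 14, 15].

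Aishima [1] gave an algorithm whose analysis needs only one good point of $\mathcal X$. It converges quadratically if the initial error is small compared with $1/\|J(Y)^{-1}\|$, where $Y$ is the point of $\mathcal X$ nearest to the initial matrix. This leads to the following question.

*How small can $\|J(X)^{-1}\|$ be made by the choice of $X\in\mathcal X$, and how large is it for a random choice?*

Let $m\ge1$ be the number of distinct eigenvalues that are multiple, and let $p$ be the largest multiplicity. We introduce a linear map $T$, which describes the first order change of the diagonal blocks, and a number $\delta\ge0$, which is a minimum of singular values of parts of $T$. Neither $\|T\|$ nor $\delta$ depends on the choice of eigenvectors. If $\delta=0$, then $J$ is singular on all of $\mathcal X$. Otherwise, with $\kappa=\|T\|/\delta$, our main result is

$$\kappa\le\|T\|\min_{X\in\mathcal X}\|J(X)^{-1}\|\le\kappa\,(150m^2p^{3/2}\kappa)^m .\tag{1}$$

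The matrices $A_j$ need not be generic, and $n$ does not appear in the constant. A random $X$ satisfies a similar bound with high probability. For each $m$ we also construct problems in which *every* $X$ gives the order $\kappa^{m+1}$. Thus each multiple eigenvalue can cost a full factor $\kappa$, and it cannot cost a higher power.

The closest earlier result is a lemma of Helmke, Rosenthal, and Wang [8]. It gives the existence of a nonsingular $J(X)$, without a bound, when $\delta>0$ and all the eigenvalues coincide.

Section 2 defines $T$ and $\delta$. Section 3 proves the bounds and applies them to the algorithm of [1]. Section 4 discusses related work. Section 5 gives examples, including the optimality of the exponent, and Section 6 concludes the paper.

## 2 Proposed criterion

Let $p_1,\dots,p_q$ be the multiplicities of the distinct eigenvalues, numbered so that $p_k\ge2$ exactly for $k\le m$. We order the diagonal of $\Lambda^*$ accordingly, which only permutes the rows of $J$. Fix $X^*=[X_1,\dots,X_q]\in\mathcal X$ with $X_k\in\mathbb R^{n\times p_k}$. Then

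$$\mathcal X=\{X^*Q\mid Q\in\mathcal G\},\qquad \mathcal G=O(p_1)\times\cdots\times O(p_q).$$

A *random* point of $\mathcal X$ means $X^*Q$ with $Q$ Haar distributed in $\mathcal G$.

Let $\mathcal S_t$ be the space of traceless real symmetric $t\times t$ matrices with the Frobenius inner product. Let $\mathcal D_t\subset\mathbb R^t$ be the space of vectors with zero sum, and let $\mathrm{dg}:\mathcal S_t\to\mathcal D_t$ extract the diagonal. For $h\in\mathbb R^n$, put $H_k(h)=X_k^{\mathrm T}(\sum_j h_jA_j)X_k$, and define

$$T_0h=\big(p_k^{-1/2}\operatorname{tr}H_k(h)\big)_{k=1}^q\in\mathbb R^q,$$

$$T_kh=H_k(h)-\frac{\operatorname{tr}H_k(h)}{p_k}I\in\mathcal S_{p_k}\qquad(1\le k\le m).$$

Let $T=(T_0,T_1,\dots,T_m)$, so that $\|Th\|^2=\sum_{k=1}^q\|H_k(h)\|_{\mathrm F}^2$. Every linear map from $\mathbb R^n$ to $\mathbb R^q\oplus\bigoplus_{k\le m}\mathcal S_{p_k}$ occurs as $T$: take $A_0=\Lambda^*$, $c^*=0$, and suitable block diagonal $A_j$.

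For $S\subset\{1,\dots,m\}$, including $S=\emptyset$, let $T_S$ consist of $T_0$ and the $T_k$ with $k\in S$. Define

$$r_k=p_k-1,\qquad r(S)=q+\sum_{k\in S}r_k,\qquad \delta=\min_S\sigma_{r(S)}(T_S),\qquad\kappa=\frac{\|T\|}{\delta}.\tag{2}$$

Changing $X^*$ composes each $T_k$ with an isometry, so these numbers do not depend on $X^*$. The criterion $\delta>0$ says that

$$\operatorname{rank}T_S\ge r(S)\quad\text{for every }S.$$

For $m=1$, it says that $T_0$ is surjective and $T$ is injective.

To relate $T$ to the Jacobian, let $\mathcal V=\mathbb R^q\oplus\bigoplus_{k\le m}\mathcal D_{p_k}$, which has dimension $n$. Define $M(Q):\mathbb R^n\to\mathcal V$ by

$$M(Q)h=\big(T_0h,\ \mathrm{dg}(Q_1^{\mathrm T}(T_1h)Q_1),\ \dots,\ \mathrm{dg}(Q_m^{\mathrm T}(T_mh)Q_m)\big).$$

This is $J(X^*Q)h$ with each block split into its constant part and its part with zero sum. Hence $M(Q)$ and $J(X^*Q)$ differ by a fixed isometry.

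**Lemma 1.** *(a) For every $X\in\mathcal X$, we have $\sigma_n(J(X))\le\delta$.*

*(b) For every nonempty $S$, there is a subspace of $\ker T_0$ of dimension $\sum_{k\in S}r_k$ on which $\sum_{k\in S}\|T_kh\|_{\mathrm F}^2\ge\delta^2\|h\|^2$.*

*Proof.* Let $M_S$ consist of the components of $M(Q)$ indexed by $\{0\}\cup S$. Its target has dimension $r(S)$, and it is the composition of $T_S$ with a contraction. Thus $\sigma_n(M(Q))\le\sigma_{r(S)}(M_S)\le\sigma_{r(S)}(T_S)$, which gives (a).

For (b), take a subspace of dimension $r(S)$ on which $\|T_Sh\|\ge\delta\|h\|$. Its intersection with $\ker T_0$ has dimension at least $r(S)-q$. □

## 3 Conditioning and convergence analysis

The proof of the upper bound has three steps. Rotating at most three eigenvectors in each eigenspace controls certain minors (Lemmas 2 and 3). These minors control the coupling of the eigenspaces along cycles (Lemma 4). Finally, a scaling of the eigenspaces allows us to solve the Jacobian system group by group (Lemma 5).

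Throughout this section, $s=1/10$. For a linear map between $\mathcal D_t$ and $\mathcal S_t$, in either direction, let $\operatorname{vol}$ denote the product of its $t-1$ singular values. For $R\in SO(t)$, define $D_R:\mathcal S_t\to\mathcal D_t$ by $D_RB=\mathrm{dg}(R^{\mathrm T}BR)$.

**Lemma 2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $t\in\{2,3\}$, let $L:\mathcal D_t\to\mathcal S_t$ be linear, and put $f(R)=\det(D_RL)$. If $R$ is Haar distributed in $SO(t)$, then*

$$\mathbb E f(R)^2\ge\frac{(\operatorname{vol}L)^2}{35},\qquad \mathbb E|f(R)|^{-s}\le C_1(\operatorname{vol}L)^{-s}.$$

*Proof.* The case $\operatorname{vol}L=0$ is trivial, so by the polar decomposition we may assume that $L$ is an isometry. For $t=2$ and the rotation angle $\theta$, we have $f=\cos(2\theta-\theta_0)$ for some $\theta_0$, and hence $\mathbb Ef^2=1/2$.

For $t=3$, let $\omega,\omega_0\in\bigwedge^2\mathcal S_3$ be unit simple bivectors representing the range of $L$ and the plane of diagonal matrices. Then $f(R)=\pm\langle\omega,R\cdot\omega_0\rangle$, where $SO(3)$ acts by conjugation. The Clebsch–Gordan formula gives an orthogonal decomposition $\bigwedge^2\mathcal S_3=\mathcal W_3\oplus\mathcal W_7$ into irreducible representations of dimensions 3 and 7. The commutator $B\wedge B'\mapsto BB'-B'B$ is a nonzero equivariant map into a space of dimension 3. Its kernel is therefore $\mathcal W_7$, and $\omega_0\in\mathcal W_7$.

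Identify bivectors with skew-symmetric operators on $\mathcal S_3$. Then $\mathcal W_3$ consists of the operators $B\mapsto KB-BK$ with $K^{\mathrm T}=-K$. Their eigenvalues are proportional to $0,\pm\mathrm i,\pm2\mathrm i$. Hence every unit vector of $\mathcal W_3$ has the form

$$(2B_1\wedge B_2+B_3\wedge B_4)/\sqrt5$$

with orthonormal $B_i$, and its inner product with a unit simple bivector is at most $2/\sqrt5$. The component of $\omega$ in $\mathcal W_7$ thus has squared norm at least $1/5$. Schur orthogonality gives $\mathbb Ef^2\ge\frac17\cdot\frac15$.

For the second inequality, first let $g(\theta)=\sum_{|j|\le4}g_je^{\mathrm ij\theta}\not\equiv0$. Write

$$e^{4\mathrm i\theta}g(\theta)=\zeta\prod_{\nu=1}^8(u_\nu e^{\mathrm i\theta}+v_\nu),\qquad\max(|u_\nu|,|v_\nu|)=1.$$

Then $|g_j|\le2^8|\zeta|$. The integrals of $|u_\nu e^{\mathrm i\theta}+v_\nu|^{-8s}$ are uniformly bounded because $8s<1$. By Hölder's inequality,

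$$\int_0^{2\pi}|g|^{-s}\,d\theta\le C_0|g_j|^{-s}\quad\text{for every }j,\tag{3}$$

with an absolute constant $C_0$. This settles $t=2$.

For $t=3$, the function $f$ is a trigonometric polynomial of degree at most 4 in each Euler angle, and Haar measure has bounded density in these angles. Since $\max|f|\ge1/6$, some Fourier coefficient has modulus at least $9^{-3}/6$. Applying (3) to the three angles in turn completes the proof. □

Now let $X\in\mathcal X$ have a nonsingular Jacobian. Take $X^*=X$ in Section 2, and write $M=M(I)=(M_0,\dots,M_m)$. The coupling between the eigenspaces is described by

$$G_{kl}=T_kM^{-1}\big|_{\mathcal D_{p_l}}:\ \mathcal D_{p_l}\to\mathcal S_{p_k}\qquad(1\le k,l\le m).$$

A *pattern* $\pi$ consists of a nonempty set $S\subset\{1,\dots,m\}$ and, for each $k\in S$, indices $a_k,b_k,i_k\in\{1,\dots,p_k\}$ with $i_k\ne a_k$. Put

$$v_k=e_{i_k}-e_{a_k},\qquad g_\pi(X)=\det\big([G_{kl}v_l]_{a_kb_k}\big)_{k,l\in S}.$$

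**Lemma 3.** *Suppose that $\det J$ does not vanish identically on $\mathcal X$, and let $\pi$ be a pattern.*

*(a) If $X$ maximizes $|\det J|$ on $\mathcal X$, then $|g_\pi(X)|\le6^{|S|}$.*

*(b) For a random $X$, the matrix $J(X)$ is almost surely nonsingular, and $\mathbb E|g_\pi(X)|^s\le C_1^{|S|}$.*

*Proof.* Fix $X$ with nonsingular $J(X)$. For $k\in S$, choose a set $\mathcal I_k\supset\{a_k,b_k,i_k\}$ of $t_k=\min(3,p_k)$ indices. Regard $\mathcal D_{t_k}$ as the subspace of $\mathcal D_{p_k}$ supported on $\mathcal I_k$, and put $\mathcal H=\bigoplus_{k\in S}\mathcal D_{t_k}\subset\mathcal V$.

For $y\in\mathcal H$, let $\widehat G_ky$ be the principal submatrix of $T_kM^{-1}y$ on $\mathcal I_k$. Its diagonal is $y_k$, so it lies in $\mathcal S_{t_k}$. For a tuple $P$ of linear maps $P_k:\mathcal S_{t_k}\to\mathcal D_{t_k}$, define

$$\Phi(P)=\det\big(\mathcal H\ni y\mapsto(P_k\widehat G_ky)_{k\in S}\big).$$

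Call $P$ *admissible* if $\operatorname{vol}P_k\le1$ for all $k\in S$.

Fix all the maps except $P_k$. The common kernel of the $P_l\widehat G_l$ with $l\ne k$ contains a subspace of dimension $t_k-1$. In a basis adapted to this subspace, the matrix defining $\Phi$ is block triangular. Thus $\Phi(P)=\det(P_kL)$ for some $L$ independent of $P_k$. Moreover, $|\det(P_kL)|\le\operatorname{vol}P_k\operatorname{vol}L$.

Let $R_k\in SO(t_k)$ be independent and Haar distributed, and write $D_R=(D_{R_k})_{k\in S}$. Applying Lemma 2 to one index $k$ at a time, we obtain, for every admissible $P$,

$$\Phi(P)^2\le35^{|S|}\,\mathbb E\,\Phi(D_R)^2,\qquad |\Phi(P)|^s\,\mathbb E|\Phi(D_R)|^{-s}\le C_1^{|S|}.\tag{4}$$

We next identify two values of $\Phi$. Let $R\in\mathcal G$ act as $R_k$ on $\mathcal I_k$ and as the identity elsewhere, and put $\Gamma=M(R)M^{-1}$. The rotation changes only the diagonal entries in the sets $\mathcal I_k$, and preserves their sum on each set. Hence $\Gamma-I$ maps $\mathcal V$ into $\mathcal H$, and

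$$\frac{\det J(XR)}{\det J(X)}=\det\Gamma=\det(\Gamma|_{\mathcal H})=\Phi(D_R).\tag{5}$$

Let $\Pi_k$ be the orthogonal projection of $\mathcal D_{t_k}$ onto $v_k^\perp$, and put

$$P_k^\pi B=\Pi_k\,\mathrm{dg}B+[B]_{a_kb_k}v_k.$$

If $a_k\ne b_k$, then $P_k^\pi$ has orthonormal rows. If $a_k=b_k$, then it is $\mathrm{dg}$ followed by a map of determinant $-1$. Thus $P^\pi$ is admissible. The map defining $\Phi(P^\pi)$ preserves the span of the $v_k$, where its matrix is the one defining $g_\pi$. It induces the identity on the quotient. Therefore

$$\Phi(P^\pi)=g_\pi(X).\tag{6}$$

At a maximizer, (5) gives $|\Phi(D_R)|\le1$. Now (4) and (6) prove (a).

For (b), note that $J$ is unchanged when a column of $X$ changes sign. Hence the analytic function $\det J$ is not identically zero on any component of $\mathcal X$, and it is nonzero almost everywhere.

If $J(XR)$ is nonsingular, replacing $X$ by $XR$ replaces $\widehat G_ky$ by $R_k^{\mathrm T}(\widehat G_k\Gamma^{-1}y)R_k$. Applying (6) at $XR$ gives

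$$g_\pi(XR)=\frac{\Phi(P^{\pi,R})}{\Phi(D_R)},\qquad P_k^{\pi,R}B=P_k^\pi(R_k^{\mathrm T}BR_k).$$

The tuple $P^{\pi,R}$ is admissible. Taking the supremum over admissible $P$ in the second inequality of (4), we get $\mathbb E_R|g_\pi(XR)|^s\le C_1^{|S|}$. For a random $X$ independent of $R$, the point $XR$ has the same distribution as $X$, and (b) follows. □

The next lemma is an explicit form of [10, Corollary 8].

**Lemma 4.** *Let $K\in\mathbb R^{\ell\times\ell}$ and $b>0$. If every principal minor of order $i$ has modulus at most $b^i$ for $1\le i\le\ell$, then*

$$|K_{12}K_{23}\cdots K_{\ell1}|\le(5\ell b)^\ell.$$

*Proof.* By scaling, assume $b=1/(3\ell)$. For a complex matrix $Z=\mathrm{diag}(z_1,\dots,z_\ell)$ with all $|z_k|\le2$,

$$|\det(I-ZK)-1|\le(1+2b)^\ell-1\le e^{2/3}-1<1.$$

Thus $W=K(I-ZK)^{-1}$ is holomorphic on this polydisc. Let $\mu_{ij}$ be the geometric mean of $|W_{ij}|$ over the unit torus. Subharmonicity gives $|K_{ij}|\le\mu_{ij}$.

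Fix $k$, and fix the variables other than $z_k$ on the unit circle. Let $W^0$ be the value of $W$ at $z_k=0$, and put $\tau=W^0_{kk}$. The determinant of $I-ZK$ is a constant multiple of $1-\tau z_k$, so $|\tau|<1/2$. The Sherman–Morrison formula gives

$$W_{ik}=\frac{W^0_{ik}}{1-\tau z_k},\qquad W_{kj}=\frac{W^0_{kj}}{1-\tau z_k},\qquad W_{ij}=\frac{u+vz_k}{1-\tau z_k},$$

where $u=W_{ij}^0$ and $v=W^0_{ik}W^0_{kj}-\tau u$. By Jensen's formula, the geometric means of their moduli over $|z_k|=1$ are $|W^0_{ik}|$, $|W^0_{kj}|$, and $\max(|u|,|v|)$. Also,

$$|W^0_{ik}W^0_{kj}|=|v+\tau u|\le\tfrac32\max(|u|,|v|).$$

Taking geometric means in the other variables, we obtain $\mu_{ik}\mu_{kj}\le\frac32\mu_{ij}$ and $\mu_{kk}\le\frac12$. The product in the statement is therefore at most $(3/2)^{\ell-1}\mu_{11}\le(5/3)^\ell=(5\ell b)^\ell$. □

**Lemma 5.** *Let $X\in\mathcal X$ have a nonsingular Jacobian, and let $\gamma\ge1$. If $|g_\pi(X)|\le\gamma^{|S|}$ for every pattern, then*

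$$\|T\|\,\|J(X)^{-1}\|\le\kappa\,(25m^2p^{3/2}\gamma\kappa)^m.$$

*Proof.* By scaling, assume $\|T\|=1$. Then $\|M\|\le1$, and $0<\delta\le1$ by Lemma 1(a).

First, we bound the coupling along cycles. Take unit vectors $B_k\in\mathcal S_{p_k}$ and $y_k\in\mathcal D_{p_k}$, and put $K_{kl}=\langle B_k,G_{kl}y_l\rangle$. Consider the principal minor of $K$ on $S$. Expand each row $k$ in the entries $[B_k]_{a_kb_k}$, and then expand each column $l$ by

$$y_l=\sum_{i\ne a_l}[y_l]_i(e_i-e_{a_l}).$$

This expresses the minor as a linear combination of the $g_\pi(X)$. Since $\sum_{a,b}|[B_k]_{ab}|\le p$ and $\sum_i|[y_l]_i|\le\sqrt p$, its modulus is at most $(p^{3/2}\gamma)^{|S|}$.

In a cycle of distinct indices $k_1,\dots,k_\ell$, each index occurs once as a row and once as a column. We can therefore choose the unit vectors to attain all the operator norms along the cycle. Lemma 4 gives

$$\|G_{k_1k_2}\|\|G_{k_2k_3}\|\cdots\|G_{k_\ell k_1}\|\le\chi^\ell,\qquad\chi:=5mp^{3/2}\gamma.\tag{7}$$

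Next, we scale the eigenspaces. Give the arc $k\to l$ the weight $\|G_{kl}\|/\chi$. Let $w_l$ be the largest product of weights along a walk ending at $l$, where the empty walk has product 1. By (7), deleting a cycle does not decrease the product, so $1\le w_l<\infty$. Moreover, $w_k\|G_{kl}\|\le\chi w_l$. For $h\in\ker T_0$, we have $T_kh=\sum_{l=1}^mG_{kl}M_lh$, and the Cauchy–Schwarz inequality yields

$$\sum_{k=1}^mw_k^2\|T_kh\|_{\mathrm F}^2\le m^2\chi^2\sum_{l=1}^mw_l^2\|M_lh\|^2.\tag{8}$$

Renumber so that $w_1\ge\cdots\ge w_m$, and put $\varepsilon=\delta/(m\chi)\le1$. Call $k$ a *cut* if $k\in\{0,m\}$ or $w_{k+1}\le\varepsilon w_k/2$. For a cut $k\ge1$, let $\mathcal N_k$ be the subspace in Lemma 1(b) for $S=\{1,\dots,k\}$. On $\mathcal N_k$, (8) gives

$$\sum_{l=1}^mw_l^2\|M_lh\|^2\ge\varepsilon^2w_k^2\|h\|^2.$$

The terms with $l>k$ contribute at most $\varepsilon^2w_k^2\|h\|^2/4$ in total. Hence

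$$\Big(\sum_{l=1}^kw_l^2\|M_lh\|^2\Big)^{1/2}\ge\frac{\varepsilon w_k}{2}\|h\|\qquad(h\in\mathcal N_k).\tag{9}$$

By counting dimensions, $(M_1,\dots,M_k)$ is a bijection from $\mathcal N_k$ onto $\bigoplus_{l=1}^k\mathcal D_{p_l}$.

Let $j$ be the cut preceding $k$. Then $w_{j+1}\le(2/\varepsilon)^{k-j-1}w_k$. Thus, by (9), for any $z=(z_{j+1},\dots,z_k)$ there is $h\in\mathcal N_k$ such that

$$M_lh=0\ \ (0\le l\le j),\qquad M_lh=z_l\ \ (j<l\le k),\qquad\|h\|\le(2/\varepsilon)^{k-j}\|z\|.\tag{10}$$

Finally, let $y\in\mathcal V$ be a unit vector. We claim that, for every cut $k$, the equations $M_lh=y_l$ $(0\le l\le k)$ have a solution of norm at most $\beta_k:=\delta^{-1}(5/\varepsilon)^k$.

For $k=0$, this follows from $\sigma_q(T_0)\ge\delta$. Given such a solution for the preceding cut $j$, its residual in the blocks $j+1,\dots,k$ has norm at most $1+\beta_j\le2\beta_j$. Correcting it by (10), we obtain a solution of norm at most

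$$\beta_j\big(1+2(2/\varepsilon)^{k-j}\big)\le\beta_j(5/\varepsilon)^{k-j}=\beta_k.$$

For $k=m$, this shows $\|M^{-1}\|\le\delta^{-1}(5m\chi/\delta)^m$, as required. □

We can now prove the main theorem.

**Theorem 1.** *Let $c^*$ be a solution with $m\ge1$ multiple eigenvalues, of multiplicities at most $p$. Define $\delta$ and $\kappa$ by (2).*

*(i) If $\delta=0$, then $J(X)$ is singular for every $X\in\mathcal X$. If $\delta>0$, then it is nonsingular for almost every $X$, and $\|T\|\|J(X)^{-1}\|\ge\kappa$ whenever it is nonsingular.*

*(ii) If $\delta>0$ and $X$ maximizes $|\det J|$ on $\mathcal X$, then*

$$\|T\|\,\|J(X)^{-1}\|\le\kappa\,(150m^2p^{3/2}\kappa)^m.$$

*(iii) There is an absolute constant $C$ such that, if $\delta>0$ and $0<\eta<1$, a random $X\in\mathcal X$ satisfies*

$$\|T\|\,\|J(X)^{-1}\|\le\kappa\,\big((mp/\eta)^C\kappa\big)^m$$

*with probability at least $1-\eta$.*

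*Proof.* Lemmas 3(a) and 5 give the bound in (ii) whenever $\det J$ does not vanish identically on $\mathcal X$. We show that $\delta>0$ implies this condition.

The linear map $T\mapsto M(I)$ is surjective onto the space of linear maps $\mathbb R^n\to\mathcal V$. Hence $T$ is a limit of maps $T^{(\nu)}$ for which $M^{(\nu)}(I)$ is nonsingular. The bound in (ii) applies to each $T^{(\nu)}$, and $\delta$ and $\|T\|$ are continuous in $T$. Thus there are $Q^{(\nu)}\in\mathcal G$ for which $\sigma_n(M^{(\nu)}(Q^{(\nu)}))$ is bounded away from zero. Since $\mathcal G$ is compact, the $Q^{(\nu)}$ have a limit point $Q$, and $M(Q)$ is nonsingular. This proves (ii). Together with Lemmas 1(a) and 3(b), it also proves (i).

For (iii), take $\gamma=(2C_1mp^3/\eta)^{10}$. Each set $S$ carries at most $p^{3|S|}$ patterns. By Lemma 3(b) and Markov's inequality, the hypothesis of Lemma 5 fails with probability at most

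$$\sum_{S\ne\emptyset}(C_1p^3\gamma^{-s})^{|S|}=\Big(1+\frac{\eta}{2m}\Big)^m-1\le\eta.$$

Since $mp/\eta\ge2$, we have $25m^2p^{3/2}\gamma\le(mp/\eta)^C$ for an absolute constant $C$. □

By (i) and the Eckart–Young theorem, $\delta$ is exactly the distance, in the operator norm, from $T$ to the set of maps for which $J$ is singular on all of $\mathcal X$.

We next apply Theorem 1 to [1, Algorithm 1]. Assume $q\ge2$, and put

$$\Delta=\min_{\lambda_i^*\ne\lambda_j^*}|\lambda_i^*-\lambda_j^*|,\qquad a=\Big(n\sum_{j=1}^n\|A_j\|^2\Big)^{1/2}.$$

Denote the iterates by $X^{(\nu)}$ and $c^{(\nu)}$, and let $Y^{(\nu)}$ be the point of $\mathcal X$ nearest to $X^{(\nu)}$ in the Frobenius norm. We use the following result, contained in [1, Theorem 1] and its proof. If $J(Y^{(0)})$ is nonsingular and

$$\|X^{(0)}-Y^{(0)}\|\le\frac{\Delta}{18n\|\Lambda^*\|\,(1+a\|J(Y^{(0)})^{-1}\|)},\tag{11}$$

then $\|X^{(\nu)}-Y^{(\nu)}\|\to0$ quadratically, $c^{(\nu)}\to c^*$, and

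$$\sup_\nu\|J(X^{(\nu)})^{-1}\|<\infty.\tag{12}$$

**Theorem 2.** *Suppose that $m\ge1$, $q\ge2$, $\delta>0$, and $0<\eta<1$. Let $\widehat X\in\mathbb R^{n\times n}$, let $Y$ be the point of $\mathcal X$ nearest to it in the Frobenius norm, and assume*

$$\|\widehat X-Y\|\le\frac{\Delta}{18n\|\Lambda^*\|\,\big(1+a\delta^{-1}((mp/\eta)^C\kappa)^m\big)}.$$

*Draw $Q\in\mathcal G$ from Haar measure, and run [1, Algorithm 1] from $X^{(0)}=\widehat XQ$. Then, with probability at least $1-\eta$, the errors $\|X^{(\nu)}-Y^{(\nu)}\|$ converge to zero quadratically, $c^{(\nu)}\to c^*$, and (12) holds.*

*Proof.* Right multiplication by $Q$ preserves $\mathcal X$ and both matrix norms. Hence $Y^{(0)}=YQ$ and $\|X^{(0)}-Y^{(0)}\|=\|\widehat X-Y\|$. Since $YQ$ is a random point of $\mathcal X$, Theorem 1(iii) shows that (11) holds with probability at least $1-\eta$. □

Drawing $Q$ requires only the prescribed multiplicities. The hypothesis $\delta>0$ is also necessary for the conclusion. If $\delta=0$, then by Lemma 1(a) and continuity, no sequence approaching $\mathcal X$ satisfies (12), whichever method generates it.

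## 4 Comparison with previous work

The relative generalized Jacobians of Sun and Sun [15] are limits of Jacobians at nearby matrices with simple eigenvalues. Each of them equals $J(X)$ for some $X\in\mathcal X$. The hypothesis of [13, 14, 15] is that all of them are nonsingular, which implies $\delta>0$ as soon as one exists.

The converse fails, as the example of [1, §4] shows. There $A_1=\mathrm{diag}(1,t)$, $A_2=e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T}$, and $A_0=\Lambda^*=O$. Some relative generalized Jacobian is singular for every $t\ne1$, whereas $\delta>0$ for every $t\ne-1$. The theorems of [13, 14, 15] concern other iterations with deterministic starting points, so Theorem 2 does not contain them. Compared with [1], it replaces a condition on an unknown exact eigenvector matrix by a condition on the problem, at the cost of one random rotation.

Helmke, Rosenthal, and Wang [8, Lemma 3.4], following the nonsymmetric version in [9], proved the following. If an $n$-dimensional space of complex symmetric $n\times n$ matrices contains a matrix with nonzero trace, then after a complex orthogonal similarity it projects bijectively onto the diagonal matrices. Since the real orthogonal group is Zariski dense in the complex one, this gives the existence statement of Theorem 1(i) for $q=1$. For general $q$, that statement can also be deduced from their lemma and Rado's theorem [12]. The rank conditions behind (2) are Rado's conditions.

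The contribution of the present paper is quantitative: it consists of Theorem 1(ii), (iii), and Theorem 3 below. The proof in [8] uses successive, sufficiently small perturbations and gives no bound. Already for one eigenspace, our argument gives a dimension-free strengthening. For every subspace $\mathcal L\subset\mathcal S_p$ of dimension $p-1$, there is an orthonormal basis in which

$$\max_{a,b}|[B]_{ab}|\le6\sum_{i=1}^p|[B]_{ii}|\qquad\text{for all }B\in\mathcal L.$$

To see this, take $q=m=1$, and let $T$ be an isometry onto $\mathbb R\oplus\mathcal L$, so that $\delta=1$. In a basis maximizing $|\det J|$, we have $B=\sum_{i\ne a}[B]_{ii}G_{11}(e_i-e_a)$, and Lemma 3(a) applies.

Several of our tools are classical. Maximizing a determinant to bound coefficients is the idea of Auerbach's lemma and of the maximal volume method [7]. Diagonal scaling governed by cyclic products goes back to Fiedler and Pták [5]. Lin and Sturmfels [10] proved that bounded principal minors imply bounded cyclic products, and Lemma 4 is also related to bounds for the structured singular value [11]. Fractional moments of inverse matrices are familiar from [2]. A related selection problem, restricted invertibility with prescribed group cardinalities, is treated in [3]. In our problem, the rows in one group must in addition come from a single orthonormal basis.

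Finally, many condition numbers are comparable to the reciprocal of the distance to ill-posed problems [4]. This holds here for distinct eigenvalues, where $T=J$. The next section shows that it fails for multiple eigenvalues, even with the best eigenvectors.

## 5 Examples

We first show that the exponent in (1) is optimal.

**Theorem 3.** *Let $m\ge1$ and $d\ge2$ be integers. There is a list of multiplicities, depending only on $m$ and $d$, with exactly $m$ entries larger than one and with the following property. For every $\kappa\ge\sqrt2$, some problem with these multiplicities and this value of $\kappa$ satisfies*

$$\|T\|\,\|J(X)^{-1}\|\ge\kappa\Big(\frac{\sqrt{d-1}}2\,\kappa\Big)^m$$

*for all $X\in\mathcal X$ with nonsingular $J(X)$. For $m=1$, one can take $p=d+2$.*

*Proof.* Put

$$p_m=md+2,\qquad p_{k-1}=\binom{p_k}2+1\ \ (2\le k\le m),\qquad q=r_0=\binom{p_1}2.$$

Then $q\ge m$, and we let the other $q-m$ eigenvalues be simple. We have $n=r_0+\cdots+r_m$ and $\dim\mathcal S_{p_k}=r_k+r_{k-1}$.

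Let $U_k$ be an isometry from $\mathbb R^{r_k}$ onto $\{e_1w^{\mathrm T}+we_1^{\mathrm T}\mid w\perp e_1\}\subset\mathcal S_{p_k}$. Let $V_k$ be an isometry from $\mathbb R^{r_{k-1}}$ onto the orthogonal complement of this subspace in $\mathcal S_{p_k}$. For $0<\varepsilon\le1$ and $h=(h_0,\dots,h_m)$ with $h_k\in\mathbb R^{r_k}$, define

$$T_0h=\varepsilon h_0,\qquad T_kh=V_kh_{k-1}+\varepsilon U_kh_k.$$

On vectors supported in the blocks $\{0\}\cup S$, we have $\|T_Sh\|\ge\varepsilon\|h\|$. Since $\sigma_q(T_0)=\varepsilon$, it follows that $\delta=\varepsilon$. Also $\|T\|=\sqrt{1+\varepsilon^2}$. Hence $\kappa$ takes every value in $[\sqrt2,\infty)$, and $1/\varepsilon\ge\kappa/\sqrt2$.

Fix $Q\in\mathcal G$. For $y\in\mathcal V$, put $B_k=Q_k\,\mathrm{diag}(y_k)Q_k^{\mathrm T}$. The components of $M(Q)^{\mathrm T}y$ are

$$\varepsilon y_0+V_1^{\mathrm T}B_1,\qquad\varepsilon U_k^{\mathrm T}B_k+V_{k+1}^{\mathrm T}B_{k+1}\ \ (1\le k<m),\qquad\varepsilon U_m^{\mathrm T}B_m,$$

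where the transposes denote adjoints. Require all components except the last to vanish. For each $k\ge1$, require also that $y_k$ vanish at $d$ positions where the entries of $Q_k^{\mathrm T}e_1$ are largest in modulus. These are $n-r_m+md=n-1$ linear conditions, so a unit vector $y$ satisfies them.

The other entries of $Q_k^{\mathrm T}e_1$ have squares at most $1/(d+1)$. Therefore

$$\|U_k^{\mathrm T}B_k\|^2\le2\|B_ke_1\|^2\le\frac2{d+1}\|B_k\|_{\mathrm F}^2.$$

Since $\|B_k\|_{\mathrm F}^2=\|U_k^{\mathrm T}B_k\|^2+\|V_k^{\mathrm T}B_k\|^2$, this gives $\|U_k^{\mathrm T}B_k\|\le\rho\|V_k^{\mathrm T}B_k\|$ with $\rho=\sqrt{2/(d-1)}$. The vanishing components now yield $\|U_k^{\mathrm T}B_k\|\le(\rho\varepsilon)^k\|y_0\|$ by induction on $k$. Thus

$$\sigma_n(M(Q))\le\|M(Q)^{\mathrm T}y\|\le\varepsilon(\rho\varepsilon)^m.$$

Consequently $\|T\|\|J(X^*Q)^{-1}\|\ge\kappa(\rho\varepsilon)^{-m}$, and $(\rho\varepsilon)^{-1}\ge\sqrt{d-1}\,\kappa/2$. □

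For random eigenvectors, double eigenvalues already force the exponent $m+1$. Let $q=m$ and $p_1=\cdots=p_m=2$. Write $h=(h_0,\xi_1,\dots,\xi_m)$ with $h_0\in\mathbb R^m$, and let $\xi_0$ be the first entry of $h_0$. For $0<\varepsilon\le1$, put

$$T_0h=\varepsilon h_0,\qquad T_kh=\frac1{\sqrt2}\begin{bmatrix}\varepsilon\xi_k&\xi_{k-1}\\ \xi_{k-1}&-\varepsilon\xi_k\end{bmatrix}.$$

Again $\delta=\varepsilon$ and $\|T\|=\sqrt{1+\varepsilon^2}$. If $Q_k$ is the rotation by $\theta_k$, then the $k$th component of $M(Q)h$ has the coordinate $\xi_{k-1}\sin2\theta_k+\varepsilon\xi_k\cos2\theta_k$. Solving $M(Q)h=(e_1,0,\dots,0)$ gives

$$\|J(X^*Q)^{-1}\|\ge\varepsilon^{-(m+1)}\prod_{k=1}^m|\tan2\theta_k|.$$

By symmetry, the product is at least 1 with probability $1/2$. On the other hand, $Q=I$ attains the lower bound in (1). Random eigenvectors can therefore be worse than the best ones by a factor of order $\kappa^m$.

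Finally, $\delta=0$ occurs in a standard problem whose linearization $T$ is injective. Let $n\ge3$ be odd, let $A_0$ be the adjacency matrix of the $n$-cycle, and take $A_j=e_je_j^{\mathrm T}$ and $c^*=0$. The compression of $\mathrm{diag}(h)$ to the eigenspace of frequencies $\pm k$ determines the Fourier coefficients of $h$ at $0$ and $\pm2k$. Since $n$ is odd, $T$ is injective. However, every spectral projection of $A_0$ has constant diagonal, so $\operatorname{rank}T_0=1<q$. The Jacobian is singular for every choice of eigenvectors.

## 6 Concluding remarks

We have bounded the inverse Jacobian, for the best eigenvectors and for random ones, in terms of a number $\kappa$ that does not depend on the choice of eigenvectors. Over all problems with $m$ multiple eigenvalues and finite $\kappa$, the optimal power of $\kappa$ is $m+1$ in both cases. With at least two distinct eigenvalues, one random rotation of the initial matrix then gives, with high probability, a convergence radius for Aishima's algorithm that is likewise independent of the eigenvectors.

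The optimal dependence on the multiplicities is not determined here. For $m=1$, $p\ge4$, and $\kappa\ge\sqrt2$, the worst case of the middle term of (1) lies between $\frac12\sqrt{p-3}\,\kappa^2$ and $150p^{3/2}\kappa^2$. Also, the multiplicities in Theorem 3 grow rapidly with $m$, and the best eigenvectors may admit a smaller exponent when all the multiplicities are small.

## References

[1] K. Aishima, A quadratically convergent algorithm for inverse eigenvalue problems with multiple eigenvalues, METR 2017-17, Department of Mathematical Informatics, University of Tokyo, 2017.

[2] M. Aizenman and S. Molchanov, Localization at large disorder and at extreme energies: an elementary derivation, Comm. Math. Phys., 157 (1993), pp. 245–278.

[3] X. Chen and B. Liu, Explicit bounds for restricted invertibility with prescribed group cardinalities, arXiv:2610.15583, 2026.

[4] J. Demmel, On condition numbers and the distance to the nearest ill-posed problem, Numer. Math., 51 (1987), pp. 251–289.

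[5] M. Fiedler and V. Pták, Cyclic products and an inequality for determinants, Czechoslovak Math. J., 19 (1969), pp. 428–451.

[6] S. Friedland, J. Nocedal, and M. Overton, The formulation and analysis of numerical methods for inverse eigenvalue problems, SIAM J. Numer. Anal., 24 (1987), pp. 634–667.

[7] S. Goreinov and E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, Contemp. Math., 280 (2001), pp. 47–51.

[8] U. Helmke, J. Rosenthal, and X. Wang, Output feedback pole assignment for transfer functions with symmetries, SIAM J. Control Optim., 45 (2006), pp. 1898–1914. Numbering as in arXiv:math/0511112.

[9] W. Helton, J. Rosenthal, and X. Wang, Matrix extensions and eigenvalue completions, the generic case, Trans. Amer. Math. Soc., 349 (1997), pp. 3401–3408.

[10] S. Lin and B. Sturmfels, Polynomial relations among principal minors of a 4×4-matrix, J. Algebra, 322 (2009), pp. 4121–4131. Numbering as in arXiv:0812.0601.

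[11] A. Megretski, On the gap between structured singular values and their upper bounds, Proc. 32nd IEEE Conference on Decision and Control, 1993.

[12] R. Rado, A theorem on independence relations, Quart. J. Math., 13 (1942), pp. 83–89.

[13] W. Shen, C. Li, and X. Jin, An inexact Cayley transform method for inverse eigenvalue problems with multiple eigenvalues, Inverse Problems, 31 (2015), 085007.

[14] W. Shen, C. Li, and J. Yao, Approximate Cayley transform methods for inverse eigenvalue problems and convergence analysis, Linear Algebra Appl., 523 (2017), pp. 187–219.

[15] D. Sun and J. Sun, Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems, SIAM J. Numer. Anal., 40 (2003), pp. 2352–2367.
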